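# The exact almost sure distance between Poisson-smoothed and empirical multivariate distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey and Sen (2002) gave the almost sure bound $O(n^{-3/4}(\log n)^{1+\eta})$ for the uniform distance between a multivariate empirical distribution function and its Poisson-smoothed version. Under a continuity condition on weighted first derivatives, we find the exact order of this distance, simultaneously for all smoothing parameters from $1$ to $o(n^2/\log^2n)$. Under a second-order condition, and for parameters in this range that tend to infinity, we find the exact constant. For an arbitrary distribution on the open orthant and possibly data-dependent parameters that are $O(n)$, we characterize when a rate polynomially faster than $n^{-1/2}$ holds. The characterization shows that the earlier bound needs hypotheses beyond those stated for it.

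*MSC:* 62G05; 62G20; 62G30; 60F15

*Keywords:* Bahadur representation; Law of the logarithm; Poisson smoothing; Survival function; Szász–Mirakyan operator

## 1. Introduction

Consider independent vectors of failure times $X_k=(X_{k1},\dots,X_{kd})\in(0,\infty)^d$, $k\ge1$, with common distribution function $F$. Let $F_n$ be the empirical distribution function of the first $n$ of them. For Poisson weights $w_j(\mu)=e^{-\mu}\mu^j/j!$ and $\lambda\in(0,\infty)^d$, the smooth estimator of Chaubey and Sen (1996, 2002) is

$$\tilde F_{n,\lambda}(x)=\sum_{j_1,\dots,j_d\ge0}\ \prod_{i=1}^dw_{j_i}(\lambda_ix_i)\,F_n\Big(\frac{j_1}{\lambda_1},\dots,\frac{j_d}{\lambda_d}\Big).\tag{1.1}$$

Limit theorems pass from $F_n$ to this estimator through the distance $\Delta_n(\lambda)=\|\tilde F_{n,\lambda}-F_n\|$, where $\|\cdot\|$ is the supremum norm on the orthant. Theorem 3.2 of Chaubey and Sen (2002) asserts that, if $F$ is absolutely continuous, $\lambda_{in}\to\infty$ and $\lambda_{in}/n\to0$, then

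$$\Delta_n(\lambda_n)=O\big(n^{-3/4}(\log n)^{1+\eta}\big)\quad\text{a.s. for every }\eta>0.\tag{1.2}$$

Related upper bounds were later obtained for Bernstein polynomials of degree $m$ on compact domains (see Babu et al., 2002; Ouimet, 2021, Theorem 4). For $F$ with Lipschitz derivatives and a suitable range of $m$, they read $O((n^{-1}\log n)^{1/2}(m^{-1}\log m)^{1/4})$, which is $O(n^{-3/4}(\log n)^{3/4})$ at $m=n$. For Poisson weights, Hanebeck and Klar (2021) and, in several dimensions, Lyu et al. (2026) studied bias, variance, deficiency and consistency. For convolution kernels, see Giné and Nickl (2009) and Mason and Swanepoel (2013).

The general theory of empirical processes suggests a sharper answer. Oscillation inequalities (see Segers, 2012, Proposition A.1) lead to upper bounds with the factor $(\log n)^{1/2}$. For $d=1$, the laws of the logarithm of Stute (1982) and Deheuvels and Mason (1992) indicate the constant. Their multivariate versions (Mason, 2004; Varron, 2008) concern small neighbourhoods of a point, however, whereas $\tilde F_{n,\lambda}(x)-F_n(x)$ involves $d$ long slabs through $x$. We know of no earlier matching lower bound or exact constant for $\Delta_n$.

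The purpose of this article is to determine $\Delta_n$ asymptotically. For example, if each $x_i\partial_i^2F(x)$ is bounded and continuous, we show that

$$\lim_{n\to\infty}\frac{n^{3/4}}{\sqrt{\log n}}\,\Delta_n(n,\dots,n)=\sqrt\kappa\,\sup_x\sum_{i=1}^dx_i^{1/4}\sqrt{\partial_iF(x)}\quad\text{a.s.},\qquad\kappa=\frac{\sqrt2-1}{\sqrt\pi}.\tag{1.3}$$

Section 2 introduces the conditions and treats the bias. Section 3.1 gives the exact order and constant, uniformly in $\lambda$. Section 3.2 decides, for every $F$ and all $\lambda_n=O(n)$, whether (1.2) holds.

## 2. Preliminary notions

Let $N(\mu)$ be a Poisson variable with mean $\mu$. We write $E^*$ for expectation over such auxiliary variables, with the sample held fixed. The operator $B_i$ replaces the argument $x_i$ by $N(\lambda_ix_i)/\lambda_i$ and applies $E^*$. The $B_i$ are commuting contractions. Their product $B_\lambda$ satisfies $\tilde F_{n,\lambda}=B_\lambda F_n$ and

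$$B_\lambda-I=\sum_{i=1}^dB_1\cdots B_{i-1}(B_i-I).\tag{2.1}$$

We split the difference into a bias and a random term:

$$\tilde F_{n,\lambda}-F_n=b_\lambda+R_{n,\lambda},\qquad b_\lambda=B_\lambda F-F,\qquad R_{n,\lambda}=(B_\lambda-I)(F_n-F).$$

Put $g_i=\sqrt{x_i}\,\partial_iF$ and $v_i=x_i\partial_i^2F$. The following conditions are understood to hold for every $i$.

- **(C1)** $g_i$ exists on $(0,\infty)^d$ and extends continuously to $[0,\infty]^d$.
- **(C2)** $v_i$ exists and is bounded and continuous on $(0,\infty)^d$.
- **(C3)** (C2) holds, and $v_i$ extends continuously to $[0,\infty]^d$ with $v_i=0$ where $x_i=0$.

Independent exponential components, for instance, satisfy all three.

We shall use Taylor's formula in the following form. Let $u$ be continuous on $[0,\infty)$, with $v(t)=tu''(t)$ bounded and continuous on $(0,\infty)$. For $x>0$ and $y\ge0$,

$$u(y)-u(x)-(y-x)u'(x)=\int_x^y\frac{y-t}{t}\,v(t)\,dt.\tag{2.2}$$

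The absolute value of the right side is at most $\|v\|\Psi(x,y)$, where

$$\Psi(x,y)=\int_x^y\frac{y-t}t\,dt=y\log\frac yx-y+x\le\frac{(y-x)^2}x.$$

Part (a) of the first lemma adapts the comparison argument of Bajšanski and Bojanić (1964). Parts (b) and (c) are of the classical Voronovskaya type; compare Lyu et al. (2026, Proposition 2.1) for compact sets.

**Lemma 2.1.**

(a) *For every $F$ there is $c>0$ such that $\|b_\lambda\|\ge c\sum_i(\lambda_i\vee1)^{-1}$ for all $\lambda$.*

(b) *Under (C2), $\|b_\lambda\|\le\sum_i\|v_i\|/\lambda_i$.*

(c) *Under (C3), $\|b_\lambda-\beta_\lambda\|=o(\sum_i\lambda_i^{-1})$ as $\min_i\lambda_i\to\infty$, where $\beta_\lambda=\sum_iv_i/(2\lambda_i)$.*

**Proof.** (a) Let $F^{(i)}$ be the $i$th marginal. Sending the other coordinates to infinity gives $\|b_\lambda\|\ge\|B_iF^{(i)}-F^{(i)}\|$.

For small $\varepsilon>0$, the function $F^{(i)}(t)-\varepsilon(t+1-e^{-t})$ is positive somewhere. It is upper semicontinuous, vanishes at $0$ and tends to $-\infty$, so it has a maximum at some $t_0>0$. Applying $B_i$ cannot increase its value at $t_0$. Hence, with $\chi=\lambda_i(1-e^{-1/\lambda_i})$,

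$$F^{(i)}(t_0)-B_iF^{(i)}(t_0)\ge\varepsilon(e^{-\chi t_0}-e^{-t_0})\ge\varepsilon t_0e^{-t_0}(1-\chi)\ge\frac{\varepsilon t_0e^{-t_0}}{3(\lambda_i\vee1)}.$$

(b) Take $y=N(\lambda_ix_i)/\lambda_i$ in (2.2), apply $E^*$ and use (2.1).

(c) Put $\mu=\lambda_ix_i$, $N=N(\mu)$ and $m(\mu)=E^*\Psi(\mu,N)\in[0,1]$. The central limit theorem and uniform integrability give $m(\mu)\to1/2$ as $\mu\to\infty$.

Replacing $x_i$ by $t$ changes $v_i$ by at most $\varepsilon+C_\varepsilon|\sqrt t-\sqrt{x_i}|$. So (2.2) gives

$$|\lambda_i(B_i-I)F(x)-m(\mu)v_i(x)|\le\varepsilon+C_\varepsilon\lambda_i^{-1/2}\,\frac{E^*\{(N-\mu)^2|\sqrt N-\sqrt\mu|\}}{\mu}.$$

The last fraction is bounded in $\mu$. To see this, bound $|\sqrt N-\sqrt\mu|$ by $|N-\mu|/\sqrt\mu$ when $\mu\ge1$ and by $|N-\mu|^{1/2}$ when $\mu<1$, and use $E^*(N-\mu)^4=\mu+3\mu^2$.

Since $v_i$ vanishes at $x_i=0$, it follows that $\lambda_i(B_i-I)F\to v_i/2$ uniformly. Also $\|B_jv_i-v_i\|\to0$, because $v_i$ is uniformly continuous in $\sqrt{x_j}$ and $E^*(\sqrt N-\sqrt\mu)^2\le1$. Now apply (2.1). □

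The next lemma is an inverse theorem, proved by the method of Berens and Lorentz (1972). Together with Lemma 2.1(b), it shows that (C2) implies (C1).

**Lemma 2.2.** *Suppose that $\max_i\lambda_{in}=O(n)$ and $\|b_{\lambda_n}\|\le n^{-\gamma+o(1)}$ for some $\gamma\in[1/2,1]$. Then $\Pr(2\sqrt{X_{1i}}\in J)\le C|J|^{1/2}$ for all $i$ and all intervals $J$. If $\gamma>1/2$, then (C1) holds.*

**Proof.** Write $\mathcal L_i=x_i\partial_i^2$. We need three inequalities:

$$\|\mathcal L_iB_\lambda u\|\le2\lambda_i\|u\|,\qquad\|\mathcal L_iB_\lambda u\|\le2\|\mathcal L_iu\|,\qquad\|\sqrt{x_i}\,\partial_iu\|\le\frac{2\|u\|}\tau+\tau\|\mathcal L_iu\|.\tag{2.3}$$

Here $\tau>0$ and $u$ is bounded; in the last two, $u$ is also smooth.

The first follows from $w_j''(\mu)=w_j(\mu)\{(j-\mu)^2-j\}/\mu^2$. For the second, $\mathcal L_iB_iu$ equals $\lambda_i^2x_i\sum_jw_j(\lambda_ix_i)d_j$, where $d_j$ is the second difference of $u$ with step $1/\lambda_i$ and centre $(j+1)/\lambda_i$. By (2.2), $|d_j|\le2\|\mathcal L_iu\|/\{\lambda_i(j+1)\}$, and we use $\mu w_j(\mu)/(j+1)=w_{j+1}(\mu)$. The third is (2.2) with $y=x+\tau\sqrt x$.

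Let $m_k=2^{k^2}$ and $u_k=B_{\lambda_{m_k}}F$. Both $m_{k+1}/m_k$ and $2^k$ are $m_k^{o(1)}$. Writing $F=(F-u_k)+u_k$ in the definition of $u_{k+1}$, we obtain

$$\|\mathcal L_iu_{k+1}\|\le m_k^{1-\gamma+o(1)}+2\|\mathcal L_iu_k\|.$$

Iteration gives $\|\mathcal L_iu_k\|\le m_k^{1-\gamma+o(1)}$. The third inequality in (2.3), with $\tau=m_k^{-1/2}$, now yields

$$\|\sqrt{x_i}\,\partial_i(u_{k+1}-u_k)\|\le m_k^{1/2-\gamma+o(1)}.\tag{2.4}$$

In particular $\|\sqrt{x_i}\,\partial_iu_k\|\le m_k^{o(1)}$, and therefore

$$\Pr(2\sqrt{X_{1i}}\in J)\le|J|\,m_k^{o(1)}+m_k^{-1/2+o(1)}.$$

For the least $k$ with $m_k\ge|J|^{-2}$, the right side is $|J|^{1-o(1)}$ as $|J|\to0$. This proves the first assertion.

If $\gamma>1/2$, the bounds (2.4) are summable. Then $g_i$ exists and is the uniform limit of $\sqrt{x_i}\,\partial_iu_k$. It remains to check that these functions are continuous on $[0,\infty]^d$. With $k_j=\lceil\lambda_jX_{1j}\rceil$,

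$$\sqrt{x_i}\,\partial_iB_\lambda F(x)=E\Big[\lambda_i\sqrt{x_i}\,w_{k_i-1}(\lambda_ix_i)\prod_{j\ne i}\sum_{l\ge k_j}w_l(\lambda_jx_j)\Big].$$

Since $\sup_{l,\mu}\sqrt\mu\,w_l(\mu)<\infty$, continuity follows by dominated convergence. □

The random term is best studied on the variance-stabilizing scale $s_i=2\sqrt{x_i}$. We keep the names of functions when passing to this scale, so that $g_i=\partial F/\partial s_i$. Let $P$ be the law of $(2\sqrt{X_{1i}})_{i\le d}$, let $P_n$ be the corresponding empirical measure, and put $\nu_n=P_n-P$.

With $h=\lambda_i^{-1/2}$, the operator $B_i$ replaces $s_i$ by $s_i+hV_{s_i/h}$, where

$$V_r=2\sqrt{N(r^2/4)}-r,\qquad E^*V_r^2\le4,\qquad V_r\xrightarrow{D}\mathcal N(0,1)\ \text{ as }r\to\infty.\tag{2.5}$$

We use two known inequalities. A *box* means a product of intervals.

**Lemma 2.3.** (a) *There is $C=C(d)$ such that, for any $P$, almost surely for all large $n$ and all boxes $Q$,*

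$$|\nu_n(Q)|\le C\big\{\sqrt{P(Q)\,n^{-1}\log n}+n^{-1}\log n\big\}.$$

(b) *If $|\phi|\le1$, $\int\phi^2dP\le\sigma^2$ and $L>0$, then*

$$\Pr\Big\{\max_{n\le m}n|\nu_n(\phi)|>\sqrt{2m\sigma^2L}+L\Big\}\le2e^{-L}.$$

Part (a) is the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) at level $n^{-2}$, followed by the Borel–Cantelli lemma. Part (b) is Bernstein's inequality in the maximal form supplied by Doob's inequality.

## 3. Main results

### 3.1. Order and constant of the distance to the empirical distribution function

Fix a nonrandom sequence with $n\le\ell_n=o(n^2/\log^2n)$. With $\kappa$ as in (1.3), define

$$a_n(\lambda_i)=\Big(\frac{\kappa\log\lambda_i}{n\sqrt{\lambda_i}}\Big)^{1/2},\qquad e_{n,\lambda}(x)=\sum_{i=1}^da_n(\lambda_i)\sqrt{g_i(x)}.\tag{3.1}$$

The next two theorems are uniform in $\lambda$, so they cover data-dependent choices. The components of $\lambda$ may have different orders of magnitude.

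**Theorem 3.1.** *Assume (C1). There is $C=C(F)$ such that, almost surely, for all large $n$ and all $\lambda\in[1,\ell_n]^d$,*

$$C^{-1}\le\frac{\Delta_n(\lambda)}{\|b_\lambda\|+\sum_ia_n(\lambda_i)}\le C.\tag{3.2}$$

**Theorem 3.2.** (a) *Assume (C1). Almost surely, uniformly in $\lambda\in[n^{1/3},\ell_n]^d$,*

$$\|R_{n,\lambda}\|=(1+o(1))\,\|e_{n,\lambda}\|.\tag{3.3}$$

*Hence $\Delta_n(\lambda_n)\sim\|e_{n,\lambda_n}\|$ along any sequence in this range with $\|b_{\lambda_n}\|=o(\sum_ia_n(\lambda_{in}))$.*

(b) *Assume (C3), and let $k_n\to\infty$. Almost surely, uniformly in $\lambda\in[k_n,\ell_n]^d$,*

$$\Delta_n(\lambda)=(1+o(1))\sup_x\bigg\{\Big|\sum_{i=1}^d\frac{x_i\partial_i^2F(x)}{2\lambda_i}\Big|+\sum_{i=1}^da_n(\lambda_i)\,x_i^{1/4}\sqrt{\partial_iF(x)}\bigg\}.\tag{3.4}$$

Both theorems rest on a lemma about smoothing in a single coordinate. Its proof follows the blocking and Poissonization scheme familiar from Stute (1982) and Deheuvels and Mason (1992).

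Fix $i$ and write $s=(t,y)$, where $t=s_i$ and $y=s_{-i}\in[0,\infty]^{d-1}$ collects the other coordinates. For real $t$, put $U_n(t,y)=\nu_n\{z:z_i\le t,\ z_{-i}\le y\}$. For $t\ge0$, put

$$D_h(t,y)=E^*U_n(t+hV_{t/h},y)-U_n(t,y).$$

Thus $D_h=(B_i-I)(F_n-F)$ when $\lambda_i=h^{-2}$. Finally, let

$$H_n=[\ell_n^{-1/2},n^{-1/6}],\qquad\alpha_n(h)=a_n(h^{-2})=\sqrt{2\kappa h\log(1/h)/n}.$$

**Lemma 3.1.** *Assume (C1), and let $\varepsilon>0$.*

(a) *Almost surely, for all large $n$, all $h\in H_n$ and all $(t,y)$,*

$$|D_h(t,y)|\le\alpha_n(h)\{\sqrt{g_i(t,y)}+\varepsilon\}.$$

(b) *Fix $y$ and $J=[t_0,t_0+\rho]$ with $t_0,\rho>0$. Let $q$ be a nonrandom function on $[1,\infty)\times J$ that is Lipschitz in its first argument, uniformly in the second. Almost surely, for all large $n$ and all $h\in H_n$, each of*

$$\sup_{t\in J}D_h(t,y),\qquad\sup_{t\in J}\{-D_h(t,y)\},\qquad\sup_{t\in J}|D_h(t,y)+q(h^{-2},t)|$$

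*exceeds $\alpha_n(h)\{\sqrt{g_i(t_0,y)}-\varepsilon\}$.*

**Proof.** Fix a small $\delta\in(0,1)$. The symbol $\theta$ stands for nonrandom quantities that depend only on $\delta$ and $F$ and tend to zero with $\delta$. Estimates involving $\nu_n$ hold almost surely for all large $n$, simultaneously in the variables shown. On powers of $[0,\infty]$ we use the metric $\operatorname{dist}(y,y')=\max_j|e^{-y_j}-e^{-y_j'}|$.

*Step 1: continuity estimates.* Uniformly on $H_n$, we have $\log(1/h)\ge\frac16\log n$ and $n^{-1}\log n=o(\alpha_n(h))$. For a box $Q$ depending on auxiliary variables, Lemma 2.3(a) and Jensen's inequality therefore give

$$E^*|\nu_n(Q)|\le\alpha_n(h)\big\{C\sqrt{E^*P(Q)/h}+o(1)\big\}.\tag{3.5}$$

Set $g_i(u,y)=0$ for $u<0$. Then $P\{z_i\in A,\ z_{-i}\le y\}=\int_Ag_i(u,y)\,du$ for every interval $A$. As $g_i$ is bounded, (3.5) shows that for auxiliary variables $\tau,\tau'$,

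$$E^*|U_n(\tau,y)-U_n(\tau',y)|\le\theta\alpha_n(h)\quad\text{if }E^*|\tau-\tau'|\le3\delta h.\tag{3.6}$$

Next suppose that $y$ and $y'$ differ in one coordinate. Then $D_h(t,y)-D_h(t,y')=E^*\{\pm\nu_n(Q)\}$ for a box with

$$P(Q)\le h|V_{t/h}|\sup_u|g_i(u,y)-g_i(u,y')|.$$

Changing one coordinate at a time and using the uniform continuity of $g_i$, we get

$$|D_h(t,y)-D_h(t,y')|\le\theta\alpha_n(h)\quad\text{if }\operatorname{dist}(y,y')\le\delta.\tag{3.7}$$

*Step 2: normal approximation of the weights.* Let $\xi,\xi'$ be independent standard normal variables and put $\psi(u)=\Pr(\xi\ge u)-\mathbf 1(u\le0)$. Then

$$\int\psi^2=E|\xi|-\tfrac12E|\xi-\xi'|=\kappa.$$

Let $W=(-K)\vee(\xi\wedge K)$, where $K$ is so large that $E|\xi-W|\le\delta/2$ and $\int_{-K}^K\psi^2\ge(1-\delta)\kappa$. By (2.5), there is $r_0$ such that the quantile coupling gives $E^*|V_r-W|\le\delta$ for $r\ge r_0$. Define

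$$\phi_{h,t,y}(z)=(\psi\mathbf 1_{(-K,K]})\Big(\frac{z_i-t}h\Big)\,\mathbf 1(z_{-i}\le y).$$

Then $\nu_n(\phi_{h,t,y})=E^*U_n(t+hW,y)-U_n(t,y)$. So (3.6) gives

$$|D_h(t,y)-\nu_n(\phi_{h',t',y})|\le\theta\alpha_n(h)\quad\text{if }t\ge r_0h\text{ and }|t-t'|\vee|h-h'|\le\delta h.\tag{3.8}$$

We also have

$$\int\phi_{h,t,y}^2\,dP=h\int_{-K}^K\psi^2(u)\,g_i(t+hu,y)\,du.\tag{3.9}$$

*Step 3: proof of (a).* Since $\int g_i(u,y)\,du\le1$, we have $g_i(\infty,y)=0$. Choose $T$ so that $g_i(u,y)\le\delta$ for all $u\ge T-1$ and all $y$. For $t\ge T$, the box between $t$ and $t+hV_{t/h}$ has expected mass at most $2\delta h+4h^2$, by (2.5) and Chebyshev's inequality. Hence (3.5) gives $|D_h(t,y)|\le\theta\alpha_n(h)$ for $t\ge T$.

For $t\le T$, (3.7) allows us to restrict $y$ to a fixed finite $\delta$-net. Let $n_k=\lfloor(1+\delta)^k\rfloor$ and $n_{k-1}<n\le n_k$. Given $h\in H_n$, let $h'$ be the integer power of $1+\delta$ with $h'\le h<(1+\delta)h'$. Only $O(k)$ values of $h'$ occur in the $k$th block, and all are at most $n_{k-1}^{-1/6}$.

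Suppose first that $r_0h\le t\le T$. Consider the $O(1/h')$ functions $\phi_{h',t',y}$ with $t'\in\delta h'\mathbb Z\cap[0,T]$. By (3.9), for large $k$ we may apply Lemma 2.3(b) to each of them with

$$m=n_k,\qquad\sigma^2=\kappa h'\{g_i(t',y)+\delta\},\qquad L=(1+\delta)\log(1/h').$$

The total exceptional probability in block $k$ is $O(kn_{k-1}^{-\delta/6})$, which is summable. Consequently

$$|\nu_n(\phi_{h',t',y})|\le\alpha_n(h)\{\sqrt{g_i(t',y)}+\theta\}.$$

By (3.8), $|D_h(t,y)|\le\alpha_n(h)\{\sqrt{g_i(t,y)}+\theta\}$ in this range.

Suppose next that $t<r_0h$. Let $K'=2(r_0+4/\delta)$ and $\mathcal T=\delta h'\mathbb Z\cap[0,K'h']$. The size of $\mathcal T$ does not depend on $h'$. The point $t$ lies within $\delta h$ of $\mathcal T$. The distance of $t+hV_{t/h}$ from $\mathcal T$ is at most $\delta h+h(|V_{t/h}|-4/\delta)^+$, which has mean at most $2\delta h$. Thus (3.6) gives

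$$|D_h(t,y)|\le2\max_{t'\in\mathcal T}|U_n(t',y)|+\theta\alpha_n(h).$$

Apply Lemma 2.3(b) to the corresponding indicators, with $m=n_k$, $\sigma^2=\|g_i\|K'h'$ and $L=(\delta/K')\log(1/h')$. The maximum is then at most $\theta\alpha_n(h)$, outside events of summable probability $O(kn_{k-1}^{-\delta/(6K')})$. Taking $\delta$ small proves (a).

*Step 4: proof of (b).* Put $g^0=g_i(t_0,y)$. If $g^0=0$, the assertion follows from (a) at $t=t_0$. Otherwise, decrease $\rho$ so that $g_i(\cdot,y)\ge(1-\delta)g^0$ on $J$.

For $h'\in H_n$ and $1\le j\le\rho/(2Kh')$, set $t_j=t_0+(2j-1)Kh'$ and $\phi_j=\phi_{h',t_j,y}$. The $\phi_j$ are nonzero on disjoint sets. Let $\varsigma_j$ be nonrandom signs, and let $\Pi$ be a Poisson process with intensity $nP$. The variables $Y_j=\varsigma_j\int\phi_j\,d(\Pi-nP)$ are independent. By (3.9), their variances satisfy

$$\sigma_j^2\ge(1-\delta)^2\kappa g^0nh'.$$

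Put $L=\log(1/h')$. For fixed real $u$, the quantity $\tau=u\varsigma_j\sqrt L/\sigma_j$ tends to zero uniformly. Hence

$$\log E\exp(u\sqrt L\,Y_j/\sigma_j)=n\int(e^{\tau\phi_j}-1-\tau\phi_j)\,dP=L\{u^2/2+o(1)\}.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Y_j/(\sigma_j\sqrt L)$ obeys the large deviation principle with speed $L$ and rate function $x^2/2$. This is true along every sequence of choices of $h'$, $j$ and $\varsigma_j$. Since $(1-\delta)^2<1-\delta$, we have, uniformly for large $n$,

$$\Pr\{Y_j>(1-\delta)\sigma_j\sqrt{2L}\}\ge(h')^{1-\delta}.$$

The probability that none of these events occurs is at most $\exp(-cn^{\delta/6})$.

Conditionally on having $n$ points, $\Pi$ has the law of $nP_n$. The conditioning event has probability at least $1/(e\sqrt n)$. Therefore

$$\Pr\Big\{\max_j\varsigma_j\nu_n(\phi_j)\le(1-\delta)^2\sqrt{g^0}\,\alpha_n(h')\Big\}\le e\sqrt n\exp(-cn^{\delta/6}).\tag{3.10}$$

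Use (3.10) for the at most $n^4$ values $h'\in H_n$ with $(h')^{-2}\in n^{-2}\mathbb Z$. For each, take three sign patterns: all positive, all negative, and the signs of $q((h')^{-2},t_j)$. The total exceptional probability is summable in $n$.

Every $h\in H_n$ satisfies $|h^{-2}-(h')^{-2}|\le n^{-2}$ for one of these $h'$. In passing from $h'$ to $h$, we have $\alpha_n(h')\sim\alpha_n(h)$, and $q$ changes by $O(n^{-2})=o(\alpha_n(h))$. Now (3.8) proves (b) when $\delta$ is small. □

**Proof of Theorem 3.1.** Write $R_i=(B_i-I)(F_n-F)$, $\mathcal I=\{i:\lambda_i\ge n^{1/3}\}$ and $A=\sum_{i\in\mathcal I}a_n(\lambda_i)$. By Lemma 2.3(a),

$$\|R_i\|+a_n(\lambda_i)=O\big(\sqrt{n^{-1}\log n}\big)=o(1/\lambda_i)\quad\text{uniformly for }i\notin\mathcal I.\tag{3.11}$$

By Lemma 2.1(a), these terms are $o(\|b_\lambda\|)$. So (2.1) and Lemma 3.1(a) give, for large $n$,

$$\big|\Delta_n(\lambda)-\|b_\lambda\|\big|\le CA+\tfrac12\|b_\lambda\|.\tag{3.12}$$

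It remains to show that the bias cannot cancel the random term. Let $G_i$ be the $i$th marginal distribution function of $P$. For $x=t^2/4$, put

$$q(l,t)=E^*G_i\big(2\sqrt{N(lx)/l}\big)-G_i(t).$$

Sending the other coordinates to infinity gives, with $h=\lambda_i^{-1/2}$,

$$\Delta_n(\lambda)\ge\sup_t|D_h(t,\infty)+q(\lambda_i,t)|.$$

The laws of $N(lx)$ and $N(l'x)$ are within $x|l-l'|$ in total variation, and $G_i$ has Lipschitz constant $\|g_i\|$. Hence, for $l,l'\ge1$,

$$|q(l,t)-q(l',t)|\le(x+2\|g_i\|\sqrt x)\,|l-l'|.$$

Choose $t_0>0$ at which the density $g_i(\cdot,\infty)$ of $G_i$ is positive. Lemma 3.1(b) then gives $\Delta_n(\lambda)\ge c\,a_n(\lambda_i)$ for every $i\in\mathcal I$. Together with (3.11) and (3.12), this proves (3.2). □

**Proof of Theorem 3.2.** In case (a), put $\beta=0$ and $\Sigma=\sum_ia_n(\lambda_i)$. In case (b), put $\beta=\beta_\lambda$ and $\Sigma=\sum_i\{a_n(\lambda_i)+\lambda_i^{-1}\}$. In both cases (C1) holds and $\min_i\lambda_i\to\infty$. We keep the notation $R_i$, $\mathcal I$, $\delta$ and $\theta$.

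By (2.5), the operators $B_j$ with $j<i$ move $s_{-i}$ by more than $\delta$ with probability at most $4d/(\delta^2\min_j\lambda_j)$, which tends to zero. For $i\in\mathcal I$, (3.7) and Lemma 3.1(a) therefore give

$$\|B_1\cdots B_{i-1}R_i-R_i\|\le\theta a_n(\lambda_i).$$

Using (2.1), and (3.11) for the other indices, we find

$$\Big\|R_{n,\lambda}-\sum_{i\in\mathcal I}R_i\Big\|\le\theta\Sigma.\tag{3.13}$$

Lemma 3.1(a) now shows that $|R_{n,\lambda}+\beta|\le|\beta|+e_{n,\lambda}+\theta\Sigma$ everywhere.

For the reverse bound, note that $\beta/\Sigma$ and $e_{n,\lambda}/\Sigma$ are linear combinations of fixed continuous functions on $[0,\infty]^d$, with coefficients in $[0,1]$. They are therefore equicontinuous. Fix a finite $\delta$-net of $[0,\infty]^d$ contained in $(0,\infty)^d$. At one of its points, $s^0$ say, $|\beta|+e_{n,\lambda}$ is within $\theta\Sigma$ of its supremum. Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma\beta(s^0)=|\beta(s^0)|$.

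Lemma 3.1(b) holds simultaneously at all points of the net. For each $i\in\mathcal I$, it provides $s_i\in[s_i^0,s_i^0+\delta]$ with

$$\varsigma R_i(s_i,s^0_{-i})\ge a_n(\lambda_i)\{\sqrt{g_i(s^0)}-\delta\}.$$

Set $s_i=s_i^0$ for $i\notin\mathcal I$, and let $s=(s_1,\dots,s_d)$. By (3.7), replacing $s^0_{-i}$ by $s_{-i}$ changes $R_i$ by at most $\theta a_n(\lambda_i)$ for $i\in\mathcal I$. Thus all these terms are nearly extreme, with the same sign, at the single point $s$. By (3.13),

$$\varsigma\{R_{n,\lambda}(s)+\beta(s)\}\ge|\beta(s^0)|+e_{n,\lambda}(s^0)-\theta\Sigma.$$

Letting $\delta\to0$ along a sequence, we obtain

$$\|R_{n,\lambda}+\beta\|=\big\||\beta|+e_{n,\lambda}\big\|+o(\Sigma).$$

In case (a), no $g_i$ vanishes identically, so $\|e_{n,\lambda}\|\ge c\Sigma$ and (3.3) follows. In case (b), Lemma 2.1(c) gives $\Delta_n(\lambda)=\|R_{n,\lambda}+\beta\|+o(\Sigma)$. Theorem 3.1 and Lemma 2.1(a) give $\Delta_n(\lambda)\ge c\Sigma$, and (3.4) follows. □

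**Remark 3.1.** Formula (1.3) follows from Theorem 3.2(a) and Lemma 2.1(b). When the $\lambda_i$ are equal, the two terms of (3.4) balance at $\lambda_i\asymp(n/\log n)^{2/3}$. The $d$ random contributions are added linearly, not in quadrature, because each can be made extreme by moving its own coordinate. Orey and Pruitt (1973) found a similar effect for the modulus of continuity of the Brownian sheet.

### 3.2. Necessary and sufficient conditions for a prescribed rate

The next theorem assumes no smoothness. It shows that (C1) is necessary for (1.2), however the parameters $\lambda_{in}=O(n)$ are selected.

**Theorem 3.3.** *Let $F$ be any distribution function on $(0,\infty)^d$. With probability one, the following holds for every sequence $\lambda_n$ with $\max_i\lambda_{in}=O(n)$ and every positive sequence $r_n=O(n^{-\gamma})$, $\gamma>1/2$. We have $\Delta_n(\lambda_n)=O(r_n)$ if and only if*

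$$\|b_{\lambda_n}\|=O(r_n)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{n^2r_n^4}{\log^2n}\,\min_i\lambda_{in}>0.\tag{3.14}$$

*Either statement implies (C1).*

**Proof.** We work on the event in Lemma 2.3(a) and may assume $\gamma\le9/16$. Since $\|R_{n,\lambda}\|\le2\|F_n-F\|$, either statement implies $\|b_{\lambda_n}\|\le n^{-1/2+o(1)}$. Lemma 2.1(a) then gives

$$\lambda_{in}\ge n^{1/2-o(1)}.\tag{3.15}$$

Lemma 2.2 gives $P\{z_i\in J\}\le C|J|^{1/2}$ for all intervals $J$.

Put $h=\lambda_{in}^{-1/2}\le n^{-1/4+o(1)}$. The box between $t$ and $t+hV_{t/h}$ has expected mass $O(h^{1/2})$, uniformly in its position. Lemma 2.3(a), Jensen's inequality and (2.1) now improve the bound on the random term to

$$\|R_{n,\lambda_n}\|\le n^{-9/16+o(1)}.$$

Either statement therefore implies $\|b_{\lambda_n}\|\le n^{-\gamma+o(1)}$. A second application of Lemma 2.2 yields (C1).

So if (C1) fails, both statements are false. If (C1) holds, we also work on the event in Theorem 3.1, with $\ell_n=n^{3/2}$. Under (3.15), $a_n(\lambda_{in})\asymp(n^{-1}\log n)^{1/2}\lambda_{in}^{-1/4}$, and the equivalence follows from (3.2). □

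**Remark 3.2.** For $r_n=n^{-3/4}(\log n)^p$, the second condition in (3.14) says that eventually $\min_i\lambda_{in}\ge cn(\log n)^{2-4p}$ for some $c>0$. So no $F$ and no choice $\lambda_n=O(n)$ admits an exponent $p<1/2$.

It also follows that (1.2) fails for every $F$ when $\lambda_{in}=n^a$ with $0<a<1$, although this choice meets the stated hypotheses of Chaubey and Sen (2002, Theorem 3.2). Their argument uses second derivatives of $F$ and treats $\lambda_{in}$ as being of order $n$.

Chaubey and Sen (2002) also propose the data-dependent choice $\hat\lambda_{in}=n/M_{in}$, where $M_{in}=\max_{k\le n}X_{ki}$. For this choice, the tails of $F$ decide the matter.

**Corollary 3.1.** *Assume (C2).*

(a) *The bound (1.2) holds for $\hat\lambda_n$ if and only if $E\exp(X_{1i}^{\,a})<\infty$ for all $i$ and all $0<a<1/2$.*

(b) *If $M_{in}/\log n\to c_i\in(0,\infty)$ a.s. for each $i$, as happens for exponential marginals with means $c_i$, then*

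$$\Big(\frac n{\log n}\Big)^{3/4}\Delta_n(\hat\lambda_n)\to\sqrt\kappa\,\sup_x\sum_{i=1}^d(c_ix_i)^{1/4}\sqrt{\partial_iF(x)}\quad\text{a.s.}$$

**Proof.** We have $\hat\lambda_{in}\le n/X_{1i}=O(n)$. By Theorem 3.3 and Lemma 2.1(b), (1.2) holds if and only if $M_{in}=O((\log n)^p)$ a.s. for every $i$ and every $p>2$. This is equivalent to having $X_{ni}\le(\log n)^p$ eventually, a.s., for every such $i$ and $p$. By the Borel–Cantelli lemmas, the latter means

$$\sum_n\Pr\{\exp(X_{1i}^{1/p})>n\}<\infty\quad\text{for all }i\text{ and all }p>2.$$

This proves (a). Under the hypothesis of (b), the bias is $O(n^{-1}\log n)$ and $a_n(\hat\lambda_{in})\sim\sqrt\kappa\,c_i^{1/4}(n^{-1}\log n)^{3/4}$. So Theorem 3.2(a) applies. □

**Remark 3.3.** The results also hold for the survival function $S(x)=\Pr(X_1>x)$ and its smoothed empirical version, with

$$b_\lambda=B_\lambda S-S,\qquad g_i=-\sqrt{x_i}\,\partial_iS,\qquad v_i=x_i\partial_i^2S.$$

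Three changes are needed in the proofs. Marginals are reached by setting the other coordinates to $0$. The sums over $l\ge k_j$ in Lemma 2.2 become sums over $l<k_j$. Finally, $z_{-i}\le y$ is replaced by $z_{-i}>y$ in $U_n$ and $\phi_{h,t,y}$, which makes the $i$th random term equal to $-D_h$.
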